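# Do Comparisons Come from Scores? Optimal Experiments for Testing the Random Utility Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When people compare two items, do they behave as though they first formed numeric scores? If the scores may have any joint distribution, this hypothesis is the random utility model. We determine, up to logarithmic factors, how many comparisons an optimally designed experiment needs to test it. With $d$ items and separation $\epsilon$, the answer is $\min\{d^2\epsilon^{-2},\epsilon^{-6}\}$. In particular, the cost is bounded independently of the number of items. Our test is non-adaptive, while our lower bound covers every adaptive experiment. The test rests on a local-to-global theorem: a violation of size $\epsilon$ is visible on $\widetilde O(\epsilon^{-2})$ random items, and this exponent is sharp. The lower bound hides an error-correcting code in a face of the linear ordering polytope. We also show that the optimal running time is $\exp(\widetilde\Theta(\epsilon^{-2}))$ under the randomized exponential time hypothesis, and that the exponent $6$ persists for partial rankings of any fixed length.

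## 1 Introduction

Crowd workers, peer graders and consumers can be asked either to rate items or to compare them. Many methods for analyzing comparisons presume that the second activity reduces to the first: the respondent forms random scores and reports which is larger. Rastogi, Balakrishnan, Shah and Singh (2020) motivate their work on two-sample testing by asking whether people really behave this way. Their test finds that directly elicited comparisons differ in distribution from elicited ratings converted into comparisons.

That finding rules out one distribution of scores, namely the one that was elicited. To reject the mechanism itself, one must rule out *every* distribution of scores. This is a goodness-of-fit problem, of the kind raised at the end of their paper. Its null hypothesis is the random utility model (RUM) of Block and Marschak (1960), which they call the marginal probability based model. Equivalently, the hypothesis says that the responses could come from a population in which each individual holds a transitive ranking.

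This null is hard to describe. Triangle inequalities characterize it only for at most five items (see Fishburn, 1992), and no finite list of simple conditions characterizes it for all $d$ (Fishburn and Falmagne, 1989). It is therefore unclear how many items an experiment should include, how many responses it needs, and whether choosing the questions adaptively helps. We answer these three questions.

**Contributions.** Table 1 collects the results for pairwise comparisons.

- We prove that the distance to the RUM is preserved, up to error $\widetilde O(q^{-1/2})$, on $q$ random items. The exponent cannot be improved.
- We give a non-adaptive test that uses $O(\epsilon^{-6}\log^3(1/\epsilon))$ comparisons for any number of items.
- Our main result is that every adaptive experiment needs $\Omega(\epsilon^{-6})$ comparisons once $d\ge\epsilon^{-2}$. For smaller $d$, it needs as many as learning the whole comparison matrix, up to logarithmic factors.
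- We prove a conditional lower bound on the running time that matches our test up to logarithmic factors in the exponent.
- We extend the $\epsilon^{-6}$ law to partial rankings of any fixed length.

| Resource | Upper bound | Lower bound |
|---|---|---|
| Items needed to exhibit a violation | $C\epsilon^{-2}\log^3(1/\epsilon)$ (Cor. 2) | $c\,\epsilon^{-2}$ (Prop. 5) |
| Comparisons, $d\ge\epsilon^{-2}$ | $C\epsilon^{-6}\log^3(1/\epsilon)$ (Thm. 3) | $c\,\epsilon^{-6}$ (Thm. 4a) |
| Comparisons, $d\le\epsilon^{-2}$ | $Cd^2\epsilon^{-2}$ (Thm. 3) | $d^2\epsilon^{-2}/\log^C d$ (Thm. 4b) |
| Logarithm of the running time | $C\epsilon^{-2}\log^3(1/\epsilon)$ (Thm. 3) | $\epsilon^{-2}/\log^C(1/\epsilon)$ (Thm. 6) |

*Table 1. Testing the RUM from pairwise comparisons. The lower bounds on comparisons allow adaptivity. The lower bound on time is conditional.*

**Related literature.** Tests of the RUM are used in psychology (Regenwetter, Dana and Davis-Stober, 2011) and econometrics (Kitamura and Stoye, 2018), where the theory is asymptotic for a fixed collection of choice problems. Exact membership in the model is NP-hard; see Chang, Saito and Zhu (2026). We know of no published minimax analysis of designed or adaptive experiments for this null.

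Minimax rates are known for neighboring problems. When all pairs are compared equally often and $d\lesssim\epsilon^{-2}$, order $d\epsilon^{-2}$ comparisons are necessary and sufficient for two-sample testing (Rastogi et al., 2020). The same holds for testing the Bradley–Terry–Luce model (Makur and Singh, 2025; see also Seshadri and Ugander, 2019). In that range, our results show that the RUM costs almost a factor $d$ more, whatever the design.

Our upper bound is related to sampling theorems for dense constraint satisfaction (Alon, Fernandez de la Vega, Kannan and Karpinski, 2003). The optimal sample size $O(\epsilon^{-2})$ was recently obtained for Max-Cut by Bender and Krauthgamer (2026), and for fixed alphabets by Bei and Wu (2026). Lemma 10 is a counterpart for rankings, where the alphabet grows with the sample. For the number of entries read in testing Max-Cut, He (2026) proves tight non-adaptive bounds and a cubic adaptive lower bound.

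Our converse results borrow several devices:

- the conflict graph of Feige et al. (1996);
- the encoding of independent sets by rankings due to Karp (1972), and its polyhedral refinement by Maksimenko (2017);
- sparse random parity systems, as in Bogdanov, Obata and Trevisan (2002);
- secret sharing, used to make local views uninformative (Ishai, Sahai and Wagner, 2003). Broadbent and Grilo (2022) use the same principle for consistency of quantum marginals.

The new step is to combine them into a sharp statistical lower bound.

**Organization.** Section 2 sets up the problem. Section 3 states the results for pairwise comparisons, with proof sketches, and Section 4 treats partial rankings. Section 5 contains the proofs, and Section 6 lists open problems.

## 2 Background and problem formulation

### 2.1 Problem statement

There are $d$ items. In a comparison of distinct items $i$ and $j$, item $i$ wins with probability $P_{ij}=1-P_{ji}$, independently of everything else. We set $P_{ii}=0$.

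For a ranking $\sigma$, let $P^\sigma_{ij}=\mathbb 1\{i\succ_\sigma j\}$. The RUM is the linear ordering polytope
$$\mathcal M=\operatorname{conv}\{P^\sigma:\sigma\text{ a ranking of }[d]\}.$$
Thus $P\in\mathcal M$ exactly when $P$ arises from comparing random scores.

For a probability measure $\nu$ on $[d]$, define
$$\langle F,G\rangle_\nu=\sum_{i,j}F_{ij}G_{ij}\,\nu(i)\nu(j),\qquad \rho_\nu(P)=\min_{Q\in\mathcal M}\|P-Q\|_\nu .$$
Let $\mu$ be the uniform measure and write $\rho=\rho_\mu$, so that $\rho(P)=\min_{Q\in\mathcal M}\frac1d\|P-Q\|_F$.

**Hypothesis test.** Given $\epsilon\in(0,1/2]$, we test
$$H_0:\ P\in\mathcal M\qquad\text{against}\qquad H_1:\ \rho(P)\ge\epsilon. \tag{1}$$

### 2.2 Experiments and risk

An experiment makes at most $N$ queries and then accepts or rejects. Each query names a pair of items and returns one comparison. The choice of pair may depend on earlier responses and on internal randomness.

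The risk is the largest Type I error under $H_0$ plus the largest Type II error under $H_1$. We write $N^*(d,\epsilon)$ for the least $N$ at which risk at most $1/3$ is attainable. The letters $c$ and $C$ denote positive constants that may change between occurrences.

## 3 Main results for pairwise comparisons

### 3.1 Test and guarantees

We begin with a structural property of the model.

**Theorem 1.** *Let $\hat\mu$ be the empirical measure of $q\ge2$ independent uniform items. For every $d$ and $P$,*
$$\mathbb E\,|\rho_{\hat\mu}(P)-\rho(P)|\le C\sqrt{\frac{\log^3q}{q}}.$$

The quantity $\rho_{\hat\mu}(P)$ vanishes whenever the restriction of $P$ to the sampled items is a RUM. This gives an approximate local characterization.

**Corollary 2.** *If the restriction of $P$ to every set of at most $q$ items is a RUM, then $\rho(P)\le C\sqrt{\log^3(q)/q}$.*

Our test estimates $\rho_{\hat\mu}(P)$.

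> **Algorithm 1: Test of the random utility model.**
>
> **Input:** $\epsilon$. For large constants $C_1,C_2$, set $q=\lceil C_1\epsilon^{-2}\log^3(1/\epsilon)\rceil$ and $M=\lceil C_2\,q\,\epsilon^{-4}\rceil$.
>
> 1. Draw $q$ independent uniform items, with empirical measure $\hat\mu$.
> 2. Draw ordered pairs $X^1,\dots,X^M$ independently from $\hat\mu^{\otimes2}$.
> 3. Query each $X^t$ twice. Let $Y_t,Y_t'$ indicate whether the two responses agree with the order of $X^t$. If $X^t$ repeats an item, make no query and set $Y_t=Y'_t=0$.
>
> **Test statistic:**
> $$T=\min_{Q\in\mathcal M}\frac1M\sum_{t=1}^M(Y_t-Q_{X^t})(Y'_t-Q_{X^t}).$$
>
> **Output:** Set $\hat\rho=\sqrt{\max\{T,0\}}$ and reject if $\hat\rho\ge\epsilon/2$.

**Theorem 3.** *For every $P$, Algorithm 1 satisfies $\mathbb E|\hat\rho-\rho(P)|\le\epsilon/12$, and hence its risk is at most $1/3$. It can be implemented with $2^{O(q)}$ arithmetic operations. Moreover,*
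$$N^*(d,\epsilon)\le C\min\{d^2\epsilon^{-2},\ \epsilon^{-6}\log^3(1/\epsilon)\}.$$

**Proof sketch.** By duality, Theorem 1 reduces to showing that the best ranking of the sample, for a fixed linear objective, is not much better than the best ranking of all items. The minimax theorem transfers a ranking of the sample to a random ranking of the population, and a Gaussian comparison bounds the loss. Rankings of $q$ items have VC dimension $O(q)$, so $O(q\epsilon^{-4})$ queries then estimate the squared distance to accuracy $c\epsilon^2$.

### 3.2 Converse results

**Lower bound for adaptive experiments.** An adaptive experiment could search for a suspicious configuration of items and then concentrate its queries there. Our main theorem shows that, in the worst case, this saves at most logarithmic factors.

**Theorem 4.** *There are constants $c,C>0$ such that the following hold for all $\epsilon\le c$.*

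*(a) If $d\ge\epsilon^{-2}$, then $N^*(d,\epsilon)\ge c\,\epsilon^{-6}$.*

*(b) If $d\ge C$ and $d_\epsilon=\min\{d,\epsilon^{-2}\}$, then $N^*(d,\epsilon)\ge d_\epsilon^2\,\epsilon^{-2}/\log^Cd_\epsilon$.*

**Lower bound on the number of items.** Corollary 2 is tight up to its logarithm.

**Proposition 5.** *For $q\ge2$ and $d\ge Cq$, there is a matrix $P$ with $\rho(P)\ge c/\sqrt q$ whose restriction to every $q$ items is a RUM.*

**Computational lower bound.** The randomized exponential time hypothesis (ETH) asserts that, for some $\alpha>0$, no bounded-error algorithm solves $n$-variable 3SAT in time $2^{\alpha n}$.

**Theorem 6.** *Under randomized ETH, there is a constant $C$ such that no test has risk at most $1/3$ for all $d,\epsilon$ and runs in time $\operatorname{poly}(d)\exp(\epsilon^{-2}/\log^C(1/\epsilon))$.*

#### 3.2.1 Proof sketch for Theorem 4

Take $n\asymp\epsilon^{-2}$, and a code of length $n$ and small rate whose codewords are $\Omega(n)$-wise independent. We associate a comparison matrix on $O(n)$ items with every string. For a codeword, this matrix is a RUM whose rankings carry a secret-shared proof of membership in the code.

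The null averages the matrices of $r\asymp n$ random codewords. The alternative uses $r$ uniform strings instead. Any RUM close to the alternative would have to use rankings that nearly encode codewords, and there are too few codewords to reproduce the uniform strings.

Each string moves a response probability by only $O(1/r)$. A complex-analytic argument shows that the rejection probability of any $N$-query experiment is then essentially a polynomial of degree $O(N/r^2+\log r)$ in each string. Distinguishing the two cases needs degree $\Omega(n)$, which forces $N\gtrsim nr^2\asymp\epsilon^{-6}$.

## 4 Testing with partial ranking data

Fix $m\ge2$. A query now names $m$ items and returns a ranking of them. The unknown is an array $P=(P_x)_{x\in[d]^m}$, where $P_x$ is the probability of the response $x_1\succ\dots\succ x_m$. We set $P_x=0$ when $x$ repeats an item. No consistency between different sets is assumed.

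Put $P^\sigma_x=\mathbb 1\{x_1\succ_\sigma\dots\succ_\sigma x_m\}$. Define $\mathcal M$, $\rho_\nu$ and problem (1) as before, using $\nu^{\otimes m}$ in the inner product. Let $N_m^*(d,\epsilon)$ be the resulting sample complexity.

**Theorem 7.** *For each fixed $m$, Theorem 1 holds with a constant depending on $m$. Moreover,*
$$c_m\,\epsilon^{-6}\le N_m^*(d,\epsilon)\le C_m\,\epsilon^{-6}\log^3(1/\epsilon).$$
*The upper bound holds for all $d$, and is attained by Algorithm 1 with tuples drawn from $\hat\mu^{\otimes m}$. The lower bound holds for $\epsilon\le c_m$ and $d\ge\epsilon^{-2}$.*

## 5 Proofs

We prove Theorem 1, the estimation bound of Theorem 3, and Theorem 4(a) for general $m$. Together these give Theorem 7. Constants may depend on $m$. We write $\mathcal M_2$ for the pairwise model on whichever item set is under discussion.

### 5.1 Preliminaries

**Lemma 8.** *Let $x^1,\dots,x^M$ be $m$-tuples from a set of $n$ items, and let $\mathcal F_0\subset\mathbb R^M$ have at most $4^n$ elements. Let $\mathcal F$ consist of the vectors $(P^\sigma_{x^t})_{t\le M}-f$, over rankings $\sigma$ and $f\in\mathcal F_0$. Let $Z$ be a random linear functional with $\mathbb Ee^{Z(F)}\le e^{s^2\|F\|^2/2}$ for all $F$. Then for $0<\eta\le1$,*
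$$\mathbb E\max\{|Z(F)|:F\in\mathcal F,\ \|F\|\le\eta\sqrt M\}\le Cs\sqrt{\eta nM}.$$

*Proof.* On any $k\ge n$ tuples, $P^\sigma$ is determined by the signs of at most $mk$ linear forms in a score vector in $\mathbb R^n$. There are at most $(Ck/n)^n$ sign patterns, so the VC dimension is $O(n)$.

A class of VC dimension $V$ has $L^2$ covering numbers at most $(C/t)^{CV}$ at radius $t$, under every probability measure (Haussler, 1995). Hence $\mathcal F$ is covered by $(C/t)^{Cn}$ balls of radius $t\sqrt M$. Dudley's entropy integral gives the bound $Cs\sqrt{nM}\,\eta\sqrt{\log(e/\eta)}$, which suffices. ∎

**Lemma 9.** *Let $P$ be a pairwise matrix on $n_0\le d$ items. Replace each item by at least $\lfloor d/n_0\rfloor$ copies, for $d$ items in total, and let copies of the same item beat each other with probability $1/2$. The resulting matrix $P'$ is a RUM if $P$ is, and $\rho(P')\ge\rho(P)/2$.*

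*Proof.* For the first claim, keep the copies of each item adjacent and order them uniformly at random.

For the second, take $Q'\in\mathcal M_2$ and restrict it to one random copy of each item. This gives a random $Q\in\mathcal M_2$ with
$$\mathbb E\|P-Q\|_F^2\le\lfloor d/n_0\rfloor^{-2}\|P'-Q'\|_F^2.$$
Now use $\lfloor d/n_0\rfloor\ge d/(2n_0)$. ∎

We also use *rotation*. Suppose items are ranked by scores $\theta_i\in\{0,\dots,L-1\}$, with some rule for ties. Add a common uniform shift to the scores modulo $L$, and keep the rule for ties. If $\theta_i>\theta_j$, exactly $\theta_i-\theta_j$ shifts reverse the pair. So rotation has the effect
$$\Pr(i\succ j)\ \longmapsto\ \Pr(i\succ j)-(\theta_i-\theta_j)/L. \tag{2}$$

### 5.2 Proof of Theorem 1

Since distances are at most $1$, we may assume $q\ge m$. For an array $D$, let $h_\nu(D)=\max_\sigma\langle D,P^\sigma\rangle_\nu$.

**Lemma 10.** *If $D$ vanishes on tuples that repeat an item, then*
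$$\mathbb E\big(h_{\hat\mu}(D)-h_\mu(D)\big)_+\le C\|D\|_\mu\sqrt{\log^3(q)/q}.$$

We first deduce the theorem. It is trivial if $\rho(P)=0$. Otherwise, let $Q^*$ be the projection of $P$ onto $\mathcal M$ in $\|\cdot\|_\mu$, and put $D=P-Q^*$. For every $\nu$,
$$2\langle D,P\rangle_\nu-2h_\nu(D)-\|D\|_\nu^2\ \le\ \rho_\nu(P)^2\ \le\ \|D\|_\nu^2.$$
The left inequality follows from $\|P-Q-D\|_\nu^2\ge0$. For $\nu=\mu$ both inequalities are equalities, since $h_\mu(D)=\langle D,Q^*\rangle_\mu$.

If $F$ vanishes on tuples with repeats, then $\int F\,d\hat\mu^{\otimes m}$ is $1-O(1/q)$ times a U-statistic of variance at most $m\|F\|_\mu^2/q$. Apply this to the entrywise products $DP$ and $D^2$, whose norms are at most $\|D\|_\mu=\rho(P)$. Together with Lemma 10, this yields
$$\mathbb E\,|\rho_{\hat\mu}(P)^2-\rho(P)^2|\le C\rho(P)\sqrt{\log^3(q)/q}.$$
The theorem follows because $|\rho_{\hat\mu}-\rho|\le|\rho_{\hat\mu}^2-\rho^2|/\rho$. ∎

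#### 5.2.1 Proof of Lemma 10

**Fractional rankings.** Choose $L=2^\ell\in[q,2q)$. For $s\in[L]^m$, let $\chi(s)$ be the probability that the scores $s$, with uniform tie-breaking, produce the order $1\succ\dots\succ m$. Let $K$ be the symmetrization of $D_x\chi(s)$ in its $m$ arguments $(x_l,s_l)$.

Let $\Pi(\nu)$ be the set of nonnegative measures on $[d]\times[L]$ with first marginal $\nu$. Given $\pi\in\Pi(\mu)$, draw the score of each item $x$ independently from $\pi(\cdot\mid x)$. Since $D$ vanishes on repeats, this shows that
$$\int K\,d\pi^{\otimes m}\le h_\mu(D).$$
Giving the sampled items distinct scores in an optimal order yields $\hat\pi\in\Pi(\hat\mu)$ with $\int K\,d\hat\pi^{\otimes m}=h_{\hat\mu}(D)$.

**Transfer to the population.** Let $\Omega(\nu)$ be the compact convex set of nonnegative measures on $([d]\times[L])^{m-1}$ whose marginal on items is at most $\nu^{\otimes(m-1)}$. Define
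$$\psi_\omega(x)=\max_{s\in[L]}\int K((x,s),\cdot)\,d\omega,\qquad Z=\max_{\omega\in\Omega(\mu+\hat\mu)}\int\psi_\omega\,d(\hat\mu-\mu)\ \ge0.$$
For fixed $\omega$, the maximum of $\int K\,d(\pi\otimes\omega)$ over $\pi\in\Pi(\nu)$ is $\int\psi_\omega\,d\nu$. By the minimax theorem, there is therefore a single $\pi\in\Pi(\mu)$ with
$$\int K\,d\big((\hat\pi-\pi)\otimes\omega\big)\le Z\qquad\text{for all }\omega\in\Omega(\mu+\hat\mu).$$
Take $\omega=\sum_{l=0}^{m-1}\hat\pi^{\otimes l}\otimes\pi^{\otimes(m-1-l)}$. The left side telescopes, and we get $h_{\hat\mu}(D)-h_\mu(D)\le Z$.

**Symmetrization.** Write $x_1,\dots,x_q$ for the sample. Let $x_1',\dots,x_q'$ be an independent copy with empirical measure $\hat\mu'$, and put $\nu=\mu+\hat\mu+\hat\mu'$. Then
$$\mathbb EZ\le\mathbb E\max_{\omega\in\Omega(\nu)}\int\psi_\omega\,d(\hat\mu-\hat\mu').$$
The set $\Omega(\nu)$ is random, but it is unchanged by any swap $x_i\leftrightarrow x_i'$. We may therefore insert independent signs, and then replace them by standard Gaussians $\xi_i$:
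$$\mathbb EZ\le\frac Cq\,\mathbb E\max_{\omega\in\Omega(\nu)}\sum_{i=1}^q\xi_i\psi_\omega(x_i). \tag{3}$$

**Gaussian comparison.** For $y\in[d]^{m-1}$, let $\bar D(x,y)$ be the largest value of $|D|$ on a reordering of $(x,y)$. For $t\in[L]^{m-1}$, the function $s\mapsto K((x,s),(y,t))$ is bounded in absolute value by $\bar D(x,y)$. It is constant on each of at most $2m-1$ intervals, and each interval is a disjoint union of at most $2\ell$ dyadic intervals.

Let $\alpha_s$ be the indicator vector of the dyadic intervals containing $s$. It follows that
$$K((x,s),(y,t))=\langle\alpha_s,\beta(x,y,t)\rangle,\qquad \|\alpha_s\|^2=\ell+1,\qquad\|\beta(x,y,t)\|^2\le4m\ell\,\bar D(x,y)^2.$$
In particular,
$$|\psi_\omega(x)-\psi_{\omega'}(x)|\le\sqrt{\ell+1}\,\Big\|\int\beta(x,\cdot)\,d(\omega-\omega')\Big\|.$$

Condition on both samples, and let $G_i$ be independent standard Gaussian vectors. By the Sudakov–Fernique inequality, the expected maximum in (3) is at most
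$$\sqrt{\ell+1}\;\mathbb E\max_{\omega\in\Omega(\nu)}\int\sum_i\langle G_i,\beta(x_i,y,t)\rangle\,d\omega(y,t)\ \le\ C\ell^{3/2}\int\Big(\sum_i\bar D(x_i,y)^2\Big)^{1/2}d\nu^{\otimes(m-1)}(y).$$
Here we bounded, for each $y$, a maximum of $L^{m-1}$ Gaussians.

Finally, expand $\nu^{\otimes(m-1)}$. Terms that use a sample point twice vanish, so
$$\mathbb E\int\bar D(x_i,y)^2\,d\nu^{\otimes(m-1)}(y)\le C\|D\|_\mu^2.$$
Cauchy–Schwarz now gives $\mathbb EZ\le C\ell^{3/2}\|D\|_\mu/\sqrt q$. ∎

### 5.3 Proof of Theorem 3

Condition on $\hat\mu$. For fixed $Q$, each summand in $T$ has mean $\|P-Q\|_{\hat\mu}^2$. It is also a bounded, $2$-Lipschitz function of $Q_{X^t}\in[0,1]$. Symmetrization and contraction reduce the uniform deviation to the Rademacher complexity of $\mathcal M$, which equals that of its vertices. Lemma 8 then gives
$$\mathbb E|T-\rho_{\hat\mu}(P)^2|\le C\sqrt{q/M}.$$
Combining this with Theorem 1,
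$$\mathbb E|\hat\rho-\rho(P)|\le C(q/M)^{1/4}+C\sqrt{\log^3(q)/q}\le\epsilon/24$$
for large $C_1,C_2$. Markov's inequality bounds each error probability by $1/6$, even if $T$ is computed only to accuracy $(\epsilon/24)^2$.

Now let $m=2$. The objective defining $T$ is a convex quadratic of bounded curvature, so $O(\epsilon^{-2})$ Frank–Wolfe steps reach that accuracy. Each step optimizes a linear function over rankings of at most $q$ items. Dynamic programming over subsets does this in time $2^q\operatorname{poly}(q)$.

For the remaining bound, compare every pair $C\epsilon^{-2}$ times. The empirical matrix $\hat P$ satisfies $\mathbb E\|\hat P-P\|_\mu\le\epsilon/12$. Since $\rho$ is $1$-Lipschitz, thresholding $\rho(\hat P)$ at $\epsilon/2$ gives risk at most $1/3$. ∎

### 5.4 Proofs of the converse results

#### 5.4.1 Encoding constraints by rankings

Consider a set $\mathcal K$ of constraints on finite-valued variables. A *node* is a constraint together with one satisfying assignment of its variables. Two nodes *conflict* if they give different values to some variable. In particular, distinct nodes of one constraint conflict.

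Create two items $a_s,b_s$ for each node $s$. For a pairwise matrix $Q$ on these items, define the affine function
$$\Lambda_0(Q)=|\mathcal K|-\sum_sQ(a_s,b_s)+2\sum_{(s,t)\text{ in conflict}}Q(a_s,b_t),$$
where the last sum is over ordered pairs. We write $\Lambda_0(\sigma)$ for $\Lambda_0(P^\sigma)$, and likewise for other functions. Let $I(\sigma)=\{s:a_s\succ_\sigma b_s\}$.

**Lemma 11.** *For every ranking $\sigma$, the set $I=I(\sigma)$ has a conflict-free subset $I'$ such that*
$$\#\{\text{constraints with no node in }I'\}+|I\setminus I'|\le\Lambda_0(\sigma).$$

*Proof.* If $s,t\in I$, then $a_s\succ b_t$ or $a_t\succ b_s$, since otherwise the four items form a cycle. So if $I$ contains $e$ unordered conflicting pairs, then $\Lambda_0(\sigma)\ge|\mathcal K|-|I|+2e$.

Delete one node from each such pair to obtain $I'$. Then $|I\setminus I'|\le e$, and exactly $|\mathcal K|-|I'|$ constraints have no node in $I'$. The claim follows. ∎

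Given an assignment satisfying all the constraints, call a node *on* if it agrees with the assignment. Give $(a_s,b_s)$ the scores $(4,3)$ if $s$ is on and $(1,7)$ if it is off. Break ties uniformly at random. We call the result an *honest ranking*.

In an honest ranking, $a_s\succ b_t$ exactly when both $s$ and $t$ are on. Thus $\Lambda_0$ is a sum of terms that each involve at most two constraints and vanish on honest rankings.

#### 5.4.2 The construction for Theorem 4

Let $\delta\in(0,1/2)$ be a parameter, and set
$$r=\lceil\delta n\rceil,\qquad\Delta=\lfloor\delta^3n/4000\rfloor.$$
We assume throughout that $n$ is large and $\Delta\ge C\log n$.

**Lemma 12.** *There is a map $E:\{\pm1\}^r\to\{\pm1\}^n$ of the form $E(w)_j=w_{j_1}w_{j_2}w_{j_3}$ such that:*

- *for uniform $w$, any $\Delta$ coordinates of $E(w)$ are independent and uniform;*
- *at most $20n/\delta$ ordered pairs $(j,j')$ use a common input.*

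*Proof.* Choose all the indices independently and uniformly. A given product of $t$ outputs is constant only if its $3t$ indices can be matched into equal pairs. This is impossible for odd $t$, and otherwise has probability at most $(3t/r)^{3t/2}$. So the first property fails with probability at most
$$\sum_{t=2}^\Delta(en/t)^t(3t/r)^{3t/2}\le\sum_{t\ge2}4^{-t}=\frac1{12}.$$
The expected number of overlapping pairs is at most $n+9n^2/r\le10n/\delta$. Markov's inequality finishes the proof. ∎

Let $\mathcal C$ be the image of $E$. It has at most $2^r$ elements, contains $\mathbf 1$, and is closed under negation. Put $\mathcal G=\{\pm1\}^n\times\mathcal C$.

**The constraint system.** The variables are the coordinates of $u,v,y^0,\dots,y^m\in\{\pm1\}^n$ and of the *shares* $w^0,\dots,w^m\in\{\pm1\}^r$. To each coordinate $v_j$ we attach the constraints
$$y_j^l=E(w^l)_j\quad(0\le l\le m),\qquad v_j=\prod_{l=0}^my^l_j,$$
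and also a trivial constraint on $v_j$ alone, which allows both values.

To each $u_i$ we attach only a trivial constraint. Its nodes receive different honest scores: $(6,5)$ when on and $(2,8)$ when off. These nodes conflict only with each other, so the description of $\Lambda_0$ above remains valid.

There are $n_0\le Cn$ items and at most $Cn/\delta$ conflicts.

**Extension to arbitrary strings.** Draw a uniform satisfying assignment, so that $u$ and the shares are independent and uniform. Then $g=(u,v)$ is uniform on $\mathcal G$. Let $R^0$ be the response array of the resulting honest ranking. For $g\in\mathcal G$, let $R[g]$ be the same array conditional on $g$. A subscript $2$ denotes the corresponding pairwise matrices.

Take any $m$ constraints, attached to a set $J$ of coordinates of $g$. Some share $w^l$ appears in none of them. Since $y_j^l=v_j\prod_{l'\ne l}E(w^{l'})_j$, their variables are determined by $g_J$ and the other $m$ shares. Those shares are jointly independent of $g$.

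Consequently, each entry of $R[g]$ or $R_2[g]$ depends only on the coordinates to which its items are attached. Every sign pattern on $m$ coordinates occurs in $\mathcal G$. The same functions therefore define $R[g]$ and $R_2[g]$ for *every* $g\in\{\pm1\}^{2n}$, with the following property.

> **(L)** On any set of items attached to at most $m$ coordinates, $R[g]$ and $R_2[g]$ coincide with $R[g']$ and $R_2[g']$ for some $g'\in\mathcal G$.

In particular, $R[g]$ is a valid response array, and its pairwise marginals are $R_2[g]$.

**The two priors.** Draw $g^h=(u^h,v^h)$ independently for $h\in[r]$. Under the null prior they are uniform on $\mathcal G$. Under the alternative prior they are uniform on $\{\pm1\}^{2n}$. Set
$$\bar R=\frac1{2r}\sum_{h=1}^r\big(R[g^h]+R[-g^h]\big).$$
Under the null prior, $\bar R\in\mathcal M$.

#### 5.4.3 A separating inequality

Let $s_i$ and $t_j$ be the nodes "$u_i=1$" and "$v_j=1$" of the trivial constraints. Define the $n\times n$ block $B(Q)_{ij}=Q(a_{s_i},b_{t_j})$. Writing $s=s_i$ and $t=t_j$, put
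$$\begin{aligned}e_{ij}(Q)=Q(a_t,b_s)&+\big[2-Q(a_s,b_s)-Q(b_s,b_t)-Q(b_t,a_s)\big]\\&+\big[2-Q(a_s,a_t)-Q(a_t,b_t)-Q(b_t,a_s)\big].\end{aligned}$$
These are the slacks used by Maksimenko (2017), up to relabeling. On any ranking, each of the three terms is $0$ or $1$. Checking the four on/off cases shows that all three vanish on honest rankings.

We claim that
$$e_{ij}(\sigma)=0\quad\Longrightarrow\quad B(\sigma)_{ij}=\mathbb 1\{s_i\in I(\sigma)\}\,\mathbb 1\{t_j\in I(\sigma)\}. \tag{4}$$
If both nodes lie in $I(\sigma)$, then $a_s\succ b_s\succ a_t\succ b_t$. If $s\notin I(\sigma)$, the first bracket forces $b_t\succ a_s$. If $t\notin I(\sigma)$, the second bracket does the same. This proves (4).

Define
$$\Lambda=\Lambda_0+\frac1n\sum_{i,j}e_{ij},\qquad W=\sum_{h=1}^ru^h(v^h)^\top,\qquad\Phi(Q)=\sum_{i,j}W_{ij}B(Q)_{ij}.$$
The function $\Lambda$ is nonnegative on $\mathcal M_2$, and its gradient has Frobenius norm at most $C\sqrt{n/\delta}$. By (L), every $g=(u,v)$ satisfies
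$$\Lambda(R_2[g])=0,\qquad B(R_2[g])_{ij}=(1+u_i)(1+v_j)/4. \tag{5}$$

**Lemma 13.** *There is a constant $C_0$ such that, with probability at least $0.99$ under the alternative prior, $\|W\|_F^2\le2rn^2$ and*
$$\Phi(\bar R_2)\ge n^2/8-C_0\sqrt\delta\,n^2, \tag{6}$$
$$|\Phi(Q)|\le C_0\sqrt\delta\,n^2+C_0\delta^{-2}n\,\Lambda(Q)\qquad\text{for all }Q\in\mathcal M_2. \tag{7}$$

*Proof.* Write $W=UV^\top$, where $U$ and $V$ are independent $n\times r$ sign matrices. For suitable constants, each of the following events has probability at least $0.998$.

1. We have $rn^2/2\le\|W\|_F^2\le2rn^2$. Indeed, the mean is $rn^2$ and the variance is at most $2r^2n^2$.
2. We have $\|U\|_{\rm op}\le C\sqrt n$, by the standard bound for sign matrices.
3. We have $\|V^\top v\|\le C\sqrt{rn}$ for all $v\in\mathcal C$. This follows from $\mathbb E\exp(\|V^\top v\|^2/(4n))\le2^{r/2}$ and a union bound over $\mathcal C$.
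4. For $\eta\in\{\delta,1\}$, we have $|\sum W_{ij}F_{ij}|\le C\sqrt\eta\,n^2$ whenever $F=B(\sigma)-yz^\top$ with $y,z\in\{0,1\}^n$ and $\|F\|_F\le\eta n$. To see this, condition on $U$ satisfying item 2. The sum is then sub-Gaussian in $V$ with parameter $\|U^\top F\|_F\le C\sqrt n\|F\|_F$, so Lemma 8 applies.

Items 2 and 3 give
$$|y^\top W(\mathbf 1+v)/2|\le C\sqrt\delta\,n^2\qquad\text{for all }y\in\{0,1\}^n,\ v\in\mathcal C. \tag{8}$$
By (5), $\Phi(\bar R_2)=\frac14\mathbf 1^\top W\mathbf 1+\|W\|_F^2/(4r)$. So (6) follows from item 1 and (8).

It suffices to prove (7) for a ranking $\sigma$. Take $I$ and $I'$ from Lemma 11. Read values of the shares from $I'$, fill in unassigned values arbitrarily, and let $v=E(\prod_lw^l)\in\mathcal C$.

Suppose that every constraint attached to $v_j$ has a node in $I'$, and that $t_j\notin I\setminus I'$. Then $t_j\in I$ if and only if $v_j=1$. By Lemma 11, this holds for all but $\Lambda_0(\sigma)$ indices $j$.

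Put $y_i=\mathbb 1\{s_i\in I\}$. By (4), the matrices $B(\sigma)$ and $y(\mathbf 1+v)^\top/2$ differ in at most
$$\sum_{i,j}e_{ij}(\sigma)+n\Lambda_0(\sigma)=n\Lambda(\sigma)$$
entries. If $\Lambda(\sigma)\le\delta^2n$, then (8) and item 4 with $\eta=\delta$ give $|\Phi(\sigma)|\le C\sqrt\delta\,n^2$. Otherwise, item 4 with $\eta=1$ gives $|\Phi(\sigma)|\le Cn^2\le C\delta^{-2}n\Lambda(\sigma)$. ∎

#### 5.4.4 Adaptive experiments cannot distinguish the priors

**Lemma 14.** *Let $0<\tau\le1$, and let $c_0>0$ be a constant. Suppose that, for all strings $g^1,\dots,g^r$,*
$$P_x=p_x+\frac\tau r\sum_{h=1}^rf_x(g^h)$$
*is a valid response array. Assume that $p_x\ge0$ and that each $f_x:\{\pm1\}^{2n}\to[0,1]$ depends on at most $m$ coordinates. Assume also that $p_x\ge c_0$ whenever $f_x$ is not constant.*

*Then, for any experiment with $N\le c\Delta r^2/\tau^2$ queries, the rejection probabilities under the two priors differ by at most $0.01$.*

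*Proof.* Condition on the internal randomness of the experiment, which then becomes a decision tree. We change the law of one string $g^h$ at a time, holding the other strings fixed.

Replace each $f_x(g^h)$ by its multilinear extension $f_x(z)$, for $z\in\mathbb C^{2n}$. Call the resulting entries $P_x(z)$. By uniqueness of multilinear extensions, they still sum to one over the responses to each query.

Let $F(z)$ be the sum, over rejecting leaves, of the product of the entries along the path. This is a polynomial that equals the rejection probability on $\{\pm1\}^{2n}$.

Suppose $\|z\|_\infty\le2$, so that $|f_x(z)|\le3^m$. If $f_x$ is not constant, then for large $r$,
$$\operatorname{Re}P_x(z)\ge c_0/2,\qquad|\operatorname{Im}P_x(z)|\le3^m\tau/r.$$
Since $|a+ib|\le a+b^2/(2a)$ for $a>0$, we obtain
$$|P_x(z)|\le\operatorname{Re}P_x(z)+C\tau^2/r^2.$$
This also holds when $f_x$ is constant. Hence the absolute values of the entries sum to at most $1+C\tau^2/r^2$ at every vertex of the tree. By induction on the depth,
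$$|F(z)|\le e^{CN\tau^2/r^2}.$$

Let $F_k$ be the homogeneous part of $F$ of degree $k$. For $g\in\{\pm1\}^{2n}$, apply Cauchy's estimate to $\zeta\mapsto F(\zeta g)$ on the circle $|\zeta|=2$. This gives
$$|F_k(g)|\le2^{-k}e^{CN\tau^2/r^2}.$$
For $k\le\Delta$, Lemma 12 shows that $F_k$ has the same mean under the two laws of $g^h$. Summing over $k>\Delta$ and over the $r$ strings bounds the total difference by
$$2r\,2^{-\Delta}e^{CN\tau^2/r^2}.$$
This is at most $0.01$ when $c$ is small, because $\Delta\ge C\log n$. ∎

#### 5.4.5 Proof of Theorem 4(a)

Let $P=\frac12R^0+\frac12\bar R$, and take $\delta$ to be a small constant. Under the null prior, $P\in\mathcal M$.

On the event of Lemma 13, we have $\Lambda(P_2)=0$ and $\Phi(P_2)\ge n^2/16-C_0\sqrt\delta\,n^2$. Here we applied (7) to $R^0_2$. So, for small $\delta$, the affine function $\Phi-C_0\delta^{-2}n\Lambda$ is larger at $P_2$ than anywhere on $\mathcal M_2$, by at least $n^2/32$. Its gradient has norm at most $C\delta^{-5/2}n^{3/2}$. Since $n_0\le Cn$,
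$$\rho(P_2)\ge c\,\delta^{5/2}/\sqrt n.$$

Take $n=\lfloor c'\epsilon^{-2}\rfloor$ with $c'$ small, so that $n_0\le d$. Enlarge the item set to size $d$ by making copies as in Lemma 9, each with the score of its original. The construction of the arrays $R^0$ and $R[g]$ applies without change, and the pairwise distance drops by at most a factor of two.

Each pairwise entry is a sum of array entries over the orderings of any $m$-set containing the pair. Averaging over those sets and using Cauchy–Schwarz gives
$$\|P_2-Q_2\|_\mu\le C\|P-Q\|_\mu\qquad\text{for all }Q\in\mathcal M.$$
Hence, for small $c'$, the alternative prior gives $\rho(P)\ge\epsilon$ with probability at least $0.99$.

It remains to check the hypotheses of Lemma 14, with $\tau=1/2$, $p=R^0/2$ and $f(g)=(R[g]+R[-g])/2$. The variables of any $m$ constraints are uniform on a subgroup of a cube of bounded dimension. So each entry of $R^0$ is either zero or at least a positive constant. If $R^0_x=0$, then $R[g]_x=0$ on $\mathcal G$, and hence everywhere by (L).

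Lemma 14 now shows that any experiment with $N\le c\Delta r^2$ queries has risk at least $0.98$. Since $\Delta r^2\asymp n^3\asymp\epsilon^{-6}$, the result follows. ∎

#### 5.4.6 Proof of Theorem 4(b)

Here $m=2$ and $\delta=c''/\log^{10}n$, for a small constant $c''$. We shrink the construction toward a vertex of $\mathcal M$, and then restore the noise by rotation.

**Shrinking.** Fix an honest ranking $\sigma_0$, with scores $\theta^0$. For $\tau\le1/2$, put
$$\tilde P=(1-\tau)P^{\sigma_0}+\tau\bar R.$$

Arrange the items in a balanced binary search tree according to $\sigma_0$, as in the sortedness test of Ergün et al. (2000). Let $\Gamma(Q)$ be the sum, over the $O(n\log n)$ ancestor–descendant pairs, of the probability of the order opposite to $\sigma_0$. Choose $\kappa=cn/\log n$ so that $\kappa\Gamma\le n^2/32$ for every comparison matrix.

Suppose $\Gamma(\sigma)=k$, and delete the descendant in each inverted pair. Any two remaining items are ordered as in $\sigma_0$, by comparison with their lowest common ancestor. So $\sigma$ arises from $\sigma_0$ by moving at most $k$ items. There are at most $n_0^{2k}$ such rankings, and $F=B(\sigma)-B(\sigma_0)$ satisfies $\|F\|_F^2\le kn$.

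Under the alternative prior, the variables $(u^h)^\top Fv^h$ are independent and centered. By hypercontractivity, their sub-exponential norms are at most $C\|F\|_F$. Bernstein's inequality and a union bound show that, with probability at least $0.99$, every $\sigma$ satisfies
$$\Phi(\sigma)-\Phi(\sigma_0)\le Ck\sqrt n\,\big(\sqrt{r\log n}+\sqrt k\log n\big),\qquad k=\Gamma(\sigma).$$
The right side is at most $\kappa k$ for $k\le k_0=cn/\log^4n$. For $k>k_0$ we use (7) instead, noting that $2C_0\sqrt\delta\,n^2\le\kappa k_0$ when $c''$ is small.

It follows that the affine function
$$\Xi(Q)=\Phi(Q)-\Phi(\sigma_0)-\kappa\Gamma(Q)-C_0\delta^{-2}n\Lambda(Q)$$
is nonpositive on $\mathcal M$. It vanishes at $P^{\sigma_0}$, and (5)–(7) give $\Xi(\bar R)\ge n^2/16$. Its gradient has norm at most $C\delta^{-5/2}n^{3/2}$. Therefore, with probability at least $0.98$,
$$\rho(\tilde P)\ge c\,\tau\delta^{5/2}/\sqrt n. \tag{9}$$

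**Rotating.** Add $n_0$ *pivot* items of score $0$, in a fixed order, and extend $\tilde P$ accordingly. Let $\theta^1_i$ be the unconditional mean honest score of item $i$.

The mean score of $i$ given $g\in\mathcal G$ depends on one coordinate of $g$. Its average over $\pm g$ is therefore $\theta_i^1$. Put $\bar\theta=(1-\tau)\theta^0+\tau\theta^1$, and define
$$P_{ij}=\tilde P_{ij}-(\bar\theta_i-\bar\theta_j)/9.$$
By (2) with $L=9$, the matrix $P$ is a RUM under the null prior.

This matrix has the form required by Lemma 14, with
$$p_{ij}=(1-\tau)\Big(P^{\sigma_0}_{ij}-\frac{\theta^0_i-\theta^0_j}9\Big),\qquad f_{ij}(g)=\frac{R[g]_{ij}+R[-g]_{ij}}2-\frac{\theta_i^1-\theta_j^1}9.$$
By (2) and (L), $f_{ij}$ takes values in $[0,1]$. There are two cases.

- If $\theta_i^0\ne\theta_j^0$, then $p_{ij}\ge1/18$.
- If $\theta_i^0=\theta_j^0$, then $f_{ij}$ is constant. This is clear for two pivots. Otherwise both items take their scores in the same one of the sets $\{1,4\},\{3,7\},\{2,6\},\{5,8\}$. Uniform tie-breaking then gives
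$$R[g]_{ij}=\tfrac12+\tfrac12\big(\Pr(i\text{ has its higher score}\mid g)-\Pr(j\text{ has its higher score}\mid g)\big).$$
Each term depends on one coordinate, so the average over $\pm g$ is constant.

To see that rotation preserves the separation, consider the linear map
$$\Psi(Q)_{ij}=Q_{ij}-\frac1{n_0}\sum_{o\text{ pivot}}(Q_{io}-Q_{jo}),\qquad i,j\text{ not pivots}.$$
For a ranking and a single pivot $o$, the expression $Q_{ij}-Q_{io}+Q_{jo}$ describes the ranking obtained by moving the items below $o$ to the top. So $\Psi$ maps RUMs to RUMs. Also $\Psi(P)=\tilde P$, and $\Psi$ has operator norm at most $3$. Hence $\rho(P)\ge\rho(\tilde P)/6$.

**Conclusion.** Take
$$n=\lfloor c'd_\epsilon/\log^{50}d_\epsilon\rfloor,\qquad\tau=C\epsilon\sqrt n\,\delta^{-5/2}.$$
For small $c'$, we have $\tau\le1/2$ and $2n_0\le d$. Enlarge the item set to size $d$ by Lemma 9. By (9), the alternative prior gives distance at least $\epsilon$ with probability at least $0.98$. Lemma 14 then yields
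$$N^*(d,\epsilon)\ge c\,\frac{\Delta r^2}{\tau^2}\ge c\,\frac{\delta^{10}n^2}{\epsilon^2}\ge\frac{d_\epsilon^2}{\epsilon^2\log^Cd_\epsilon}.\qquad∎$$

#### 5.4.7 Proof of Proposition 5

We first show that a matrix on $q$ items is a RUM whenever $|P_{ij}-\frac12|\le1/(12\sqrt q)$ for all $i\ne j$. By separation, it suffices to find, for each skew-symmetric $W$, some $Q\in\mathcal M$ with
$$\sum_{i,j}W_{ij}Q_{ij}\ge\frac1{12\sqrt q}\sum_{i,j}|W_{ij}|.$$

Split the items into sets $A$ and $A'$ so that $A\times A'$ carries at least a quarter of $\sum|W_{ij}|$. Given signs $u$ on $A$ and $v$ on $A'$, assign the scores $2+u_i$ and $1+v_j$. Break ties uniformly and rotate modulo $4$. By (2), this gives $Q_{ij}=\frac12+\frac14u_iv_j$ on $A\times A'$, and $Q_{ij}=\frac12$ within each set.

Choose $u$ at random and $v$ optimally. Khintchine's inequality and Cauchy–Schwarz give
$$\mathbb E\sum_{i,j}W_{ij}Q_{ij}=\frac12\sum_{j\in A'}\mathbb E\Big|\sum_{i\in A}W_{ij}u_i\Big|\ge\frac1{8\sqrt{2q}}\sum_{i,j}|W_{ij}|,$$
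as required.

By Lemma 8, some skew-symmetric sign matrix $S$ on $d$ items satisfies $\sum S_{ij}Q_{ij}\le Cd^{3/2}$ for all $Q\in\mathcal M$. (This is the classical bound of Fernandez de la Vega, 1983.) Put $P_{ij}=\frac12+S_{ij}/(12\sqrt q)$ for $i\ne j$. Every restriction of $P$ to $q$ items is a RUM. Pairing $P-Q$ with $S$ gives
$$\rho(P)\ge\frac1{24\sqrt q}-\frac C{\sqrt d}.\qquad∎$$

#### 5.4.8 Proof of Theorem 6

We use the following standard consequence of randomized ETH. There are constants $b,\gamma,C$ such that, for simple graphs with $n$ edges and maximum degree at most $b$, no randomized algorithm of running time $2^{n/\log^Cn}$ distinguishes between these cases:

- the graph is $3$-colorable;
- every $3$-coloring leaves at least $\gamma n$ edges monochromatic.

This follows from the sparsification lemma (Impagliazzo, Paturi and Zane, 2001), the quasi-linear PCP theorem (Dinur, 2007), and linear-size gap-preserving reductions to bounded-degree coloring (Bogdanov et al., 2002).

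Given such a graph $G$, introduce variables $w_i^l\in\mathbb F_3$ for each vertex $i$ and each $l\in\{0,1,2\}$. For each edge $e=ij$, introduce $\lambda_e\in\{\pm1\}$ and $y_e^l\in\mathbb F_3$. Impose three *share constraints* and one *sum constraint*:
$$y_e^l=\lambda_e(w_i^l-w_j^l)\quad(l=0,1,2),\qquad y_e^0+y_e^1+y_e^2\ne0.$$
Encode this system as in Section 5.4.1. There are $O(n)$ items and $O(n)$ conflicts.

Suppose $\phi$ is a proper coloring with values in $\mathbb F_3$. Draw a sign $\varsigma$ and the signs $\lambda_e$ independently and uniformly. Draw the shares uniformly subject to $w^0+w^1+w^2=\varsigma\phi$. The joint law of the variables in any two constraints does not depend on $\phi$, as the following cases show.

- Two share constraints depend only on $\lambda$ and on two shares, which are independent and uniform.
- A share constraint and the sum constraint of an edge $ij$ depend only on $\lambda$, two shares, and $\varsigma(\phi_i-\phi_j)$. The last is an independent uniform sign.
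- For the sum constraints of distinct edges $e,e'$, the vector $(y_e^0,y_e^1,y_{e'}^0,y_{e'}^1)$ is uniform on $\mathbb F_3^4$ given all the signs. The two sums are determined by the signs, and are independent and uniform on $\{\pm1\}$.

For an arbitrary $G$, define each entry of a matrix $P_G$ from the honest ranking for the subgraph formed by the one or two edges involved. That subgraph is $3$-colorable. Thus $P_G$ is computable in polynomial time, and $\Lambda_0(P_G)=0$.

If $G$ is $3$-colorable, the three cases above show that $P_G\in\mathcal M$.

Now suppose that every coloring leaves at least $\gamma n$ edges monochromatic. For any ranking $\sigma$, the set $I'$ of Lemma 11 defines a coloring $w^0+w^1+w^2$. This coloring is proper on every edge whose four constraints have nodes in $I'$. Hence $\Lambda_0\ge\gamma n$ on $\mathcal M$. The gradient of $\Lambda_0$ has norm $O(\sqrt n)$, so $\rho(P_G)\ge c/\sqrt n$.

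Running a test with $\epsilon=c/\sqrt n$ on simulated comparisons from $P_G$ therefore solves the gap problem. With a large enough constant $C$, the running time in Theorem 6 would contradict randomized ETH. ∎

## 6 Discussion and open problems

The hypothesis that comparisons come from scores can be tested at a cost independent of the number of items. A nearly optimal experiment samples about $\epsilon^{-2}$ items and compares each pair about $\epsilon^{-2}$ times. In the worst case, no adaptive strategy improves on this by more than logarithmic factors.

Several questions remain. We have not closed the factor $\log^3(1/\epsilon)$ between Theorems 3 and 4(a); a logarithm-free version of Lemma 10 would do so. The power of the logarithm in Theorem 4(b) is large and has not been optimized. For rankings of length $m\ge3$, we have not determined the adaptive sample complexity when $d<\epsilon^{-2}$. Finally, our hard instances are highly structured. It would be useful to have instance-dependent guarantees showing when simple violations can be found much faster.
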